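\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb E}\def\P{\mathbb P}\def\B{\mathbb B}
\def\FR{\mathfrak R}\def\M{\mathcal M}\def\diam{\operatorname{diam}}
\def\pf{\noindent{\bf Proof:} }\def\done{\hfill$\square$\medskip}

\title{Exact Convergence Rate of the Global Friedman--Rafsky Estimator for Multi-labeled Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Redundant features can be detected by estimating their dependency given the class label. Yasaei Sekeh and Hero estimate a geometric measure of this dependency from one minimal spanning tree (MST), built on the data and a within-class permutation of it, and show almost sure convergence. We determine the exact rate of their estimator. For two scalar features, $2n$ observations, $m\le n$ classes, and $\eta$-H\"older densities bounded above and below on a square, the worst-case root mean squared error has order $n^{-\min(\eta,1/2)}+m/n$. Earlier bounds for planar Friedman--Rafsky statistics give $n^{-\eta^2/(2+2\eta)}$, which is at best $n^{-1/4}$. For $m=O(\sqrt n)$ the estimator attains the parametric rate at every smoothness at which any estimator does. The proof shows that the first-order bias cancels at each scale of Kruskal's algorithm, and controls the remainder by critical percolation.
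\end{abstract}

\section{Introduction}

A filter method for feature selection ranks features by an estimated score, so its reliability depends on how accurately the score is estimated. Yasaei Sekeh and Hero \cite{YH} score a pair of features by a lower bound on their conditional geometric mutual information (GMI) given the label. They estimate this bound by a global Friedman--Rafsky (FR) statistic, which needs no density estimate and no tuning parameter. Their Theorem 2, given with a sketch of proof, states that the estimator converges almost surely for a fixed number $m$ of classes. It gives no rate. Their simulations also show the error increasing with $m$.

We replace that theorem by matching finite-sample upper and lower bounds. Over $\eta$-H\"older densities bounded above and below on a square, $0<\eta\le1$, the worst-case root mean squared error (RMSE) is
\begin{equation}\label{rate}
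n^{-\min(\eta,1/2)}+\frac mn
\end{equation}
up to constant factors that depend on neither $n$ nor $m$. The rate is therefore parametric exactly when $\eta\ge1/2$ and $m=O(\sqrt n)$. For $\eta<1/2$ no estimator has the parametric rate. The term $m/n$ comes from fixed points of the permutation. Permuting each class cyclically removes it for up to $n/\log n$ equally likely classes.

Neighboring sample points are about $n^{-1/2}$ apart, and a density can change by $n^{-\eta/2}$ over that distance. An edge-by-edge bound thus cannot give less than $n^{-\eta/2}$. Reaching its square requires a cancellation between edges. The difficulty is that the presence of an edge in the MST can depend on distant points.

Section~\ref{RW} discusses earlier work. Section~\ref{GNM} introduces the measure and bounds the accuracy of arbitrary estimators. Section~\ref{EST} states the main theorem and reduces its upper bound to a bias estimate, which is proved in Section~\ref{BIAS}. Section~\ref{SHARP} proves the matching lower bound, and Section~\ref{CON} concludes.

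\section{Related Works}\label{RW}

The FR statistic was introduced in \cite{FR}, and Henze and Penrose \cite{HP} identified its limit. A multi-class version on a single tree appears in \cite{YOH}, where rates are left for future work. Bhattacharya \cite{Bh} proved asymptotic normality around the conditional mean, which does not address the bias.

The closest results are those of Yasaei Sekeh, Noshad, Moon and Hero \cite{YNMH} for two samples, and of Yasaei Sekeh and Hero \cite{YH2} for the unconditional GMI. In dimension $d\ge2$ they give variance $O(1/n)$ and bias $O(n^{-\eta^2/(d(1+\eta))})$ over a strong H\"older class. On a square, densities in that class satisfy our assumptions. A pair of scalar features, the setting of \cite{YH}, corresponds to $d=2$. At $\eta=1/2$ their bound is then $n^{-1/12}$, where ours is $n^{-1/2}$. Parametric rates for divergences are known for other estimators, which use weighted ensembles of kernels or nearest neighbors \cite{MSGH,BS}. The smoothness threshold $d/4$ for integral functionals, and the method of our Theorem~\ref{any}, are due to Bickel and Ritov \cite{BR} and Birg\'e and Massart \cite{BM}.

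Several of our tools come from percolation, which Chatterjee and Sen \cite{CS} used to study the fluctuations of MST length. Bounding the number of tree branches by occupied and vacant critical crossings is an idea of Aizenman, Burchard, Newman and Wilson \cite{ABNW}. Comparing two models through the relative entropy of an exploration follows Dewan and Muirhead \cite{DM}. Lemma~\ref{window} is a standard use of the OSSS inequality \cite{OSSS,LPY}, and Lemma~\ref{depois} is in the spirit of the local Chen--Stein method \cite{AGG}.

\section{Geometric Nonparametric Measure}\label{GNM}

Let $X=(X^{(1)},X^{(2)})$ be a pair of scalar features, and let $Y\in\{1,\dots,m\}$ be a label with priors $p_y>0$. Write $f_y$ for the density of $X$ given $Y=y$ and $\tilde f_y$ for the product of its two marginals. Put $f=\sum_yp_yf_y$ and $\tilde f=\sum_yp_y\tilde f_y$. For sets $A,B$ of classes define
\[
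\delta_{yz}=\int\frac{f_y\tilde f_z}{f+\tilde f},\qquad
\Delta_{AB}=\sum_{y\in A}\sum_{z\in B}p_yp_z\delta_{yz}.
\]
We drop the subscripts when $A$ and $B$ contain all classes. By Theorem 1 of \cite{YH}, the conditional GMI is at least $1-2\Delta$, and this is the score to be estimated.

For a triple $\mathbf h=(h_0,h_1,h_2)$ of nonnegative functions let
\[
\Phi(\mathbf h)=\int\frac{h_1h_2}{h_0+h_1+h_2}.
\]
Then $\Delta_{AB}=\Phi(\mathbf h^*)$, where $h_1^*=\sum_{y\in A}p_yf_y$, $h_2^*=\sum_{z\in B}p_z\tilde f_z$ and $h_0^*=f+\tilde f-h_1^*-h_2^*$. The partial derivatives of the integrand lie in $[-1,1]$, so
\begin{equation}\label{lip}
|\Phi(\mathbf h)-\Phi(\mathbf h')|\le\sum_{b=0}^2\|h_b-h_b'\|_1 .
\end{equation}

Fix $0<\eta\le1$ and $K>1$. The model $\M=\M(\eta,K,m)$ allows arbitrary priors and all densities on $S=[0,1]^2$ such that
\[
1/K\le f_y(x)\le K,\qquad |f_y(x)-f_y(x')|\le K|x-x'|^\eta\qquad(x,x'\in S).
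\]
Positive constants $c,C$ depend only on $\eta$ and $K$ and may change from line to line.

All our lower bounds use one family. Divide $S$ into $k^2$ equal square cells, choose a sign $\theta_j$ for each cell, and set
\begin{equation}\label{family}
f^\theta=1+a\theta_j\psi\ \text{ on cell }j,\qquad
\psi(x)=\sin(2\pi kx^{(1)})\sin(2\pi kx^{(2)}).
\end{equation}
Give every class the density $f^\theta$ and the prior $1/m$. There is $a_0=a_0(K)\in(0,1/2]$ such that this law belongs to $\M$ whenever $0\le a\le a_0k^{-\eta}$. Both marginals are uniform, so
\begin{equation}\label{gap}
\Delta=\int\frac{f^\theta}{1+f^\theta}
=\frac12-\int\frac{(f^\theta-1)^2}{4(1+f^\theta)}\le\frac12-\frac{a^2}{48}.
\end{equation}

\begin{theorem}\label{any}
Every estimator of $\Delta$ from $2n$ independent observations has worst-case RMSE over $\M$ at least $c\max(n^{-1/2},n^{-2\eta/(1+2\eta)})$.
\end{theorem}
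\pf By Le Cam's method, it suffices to separate $\Delta$ between two hypotheses whose sample laws have bounded $\chi^2$ divergence.

First take $k=1$ and the amplitudes $a_0/2$ and $(1+n^{-1/2})a_0/2$. The divergence is $O(1/n)$ for one observation, hence bounded for the sample. As a function of $a$, $\Delta=1-\int(2+a\psi)^{-1}$ is strictly concave with derivative zero at $0$. Its two values therefore differ by at least $cn^{-1/2}$.

Next take $k=\lceil n^{1/(1+2\eta)}\rceil$ and $a=a_0k^{-\eta}$. Compare the mixture over independent fair signs with the uniform density, for which $\Delta=1/2$. With $\theta'$ an independent copy of $\theta$,
\[
1+\chi^2=\E\Big(1+\frac{a^2}{4k^2}\sum_j\theta_j\theta_j'\Big)^{2n}
\le\exp\Big(\frac{n^2a^4}{8k^2}\Big)\le C .
\]
By \eqref{gap} the separation is at least $cn^{-2\eta/(1+2\eta)}$. \done

\section{Estimation}\label{EST}

Algorithm~\ref{alg} restates the construction of \cite{YH} with the permutation made explicit.

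\begin{algorithm}[h]
\caption{Global FR estimator of $\Delta_{AB}$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Independent copies $(X_i,Y_i)$, $1\le i\le 2n$, of $(X,Y)$
\STATE Using only the labels and independent randomness, choose a permutation $\sigma$ of $\{n+1,\dots,2n\}$ with $Y_{\sigma(i)}=Y_i$
\STATE Set $Z_i=X_i$ for $i\le n$, and $Z_i=(X_i^{(1)},X_{\sigma(i)}^{(2)})$ for $i>n$
\STATE Build the Euclidean MST of $Z_1,\dots,Z_{2n}$
\STATE Let $\FR_{AB}$ count its edges $\{Z_i,Z_j\}$ with $i\le n<j$, $Y_i\in A$, $Y_j\in B$
\ENSURE $\widehat\Delta_{AB}=\FR_{AB}/(2n)$
\end{algorithmic}
\end{algorithm}

Under the \emph{uniform rule}, each class is permuted uniformly and independently. This is how we read the random within-class permutation of \cite{YH}. Their estimator $\widehat\delta_{yz}$ is $\widehat\Delta_{\{y\}\{z\}}$ divided by the frequencies of $y$ in the first half of the sample and of $z$ in the second. Under the \emph{cyclic rule}, each class forms one cycle of $\sigma$. Let $F$ be the number of fixed points of $\sigma$, and let $\rho_n=n^{-\min(\eta,1/2)}$.

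\begin{theorem}\label{main}
\begin{itemize}
\item[(a)] For every law in $\M$, every rule, all $A,B$ and all $u\ge1$, with probability at least $1-4e^{-u}$,
\[
|\widehat\Delta_{AB}-\Delta_{AB}|\le C\Big(\rho_n+\frac Fn+\sqrt{\frac un}\Big).
\]
\item[(b)] Under the uniform rule, for all $1\le m\le n$,
\[
c\Big(\rho_n+\frac mn\Big)\le\sup_{\M}\big(\E(\widehat\Delta-\Delta)^2\big)^{1/2}\le C\Big(\rho_n+\frac mn\Big).
\]
The upper bound also holds for every $\widehat\Delta_{AB}$.
\item[(c)] Under the cyclic rule, if $\min_yp_y\ge(\log n)/n$, every $\widehat\Delta_{AB}$ has RMSE at most $C\rho_n$.
\end{itemize}
\end{theorem}
\pf We prove the upper bounds here and the lower bound in Section~\ref{SHARP}.

For a finite planar set $V$ with marks in $\{0,1,2\}$, let $\FR(V)$ count the MST edges joining mark $1$ to mark $2$. All our random sets have distinct interpoint distances almost surely. A planar MST has degrees at most six. Adding a point creates only edges at that point and destroys fewer edges than it creates. Hence $\nabla_x\FR(V):=\FR(V\cup\{x\})-\FR(V)$ satisfies
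\begin{equation}\label{addone}
|\nabla_x\FR(V)|\le6 .
\end{equation}

Give $Z_i$ mark $1$ if $i\le n$ and $Y_i\in A$, mark $2$ if $i>n$ and $Y_i\in B$, and mark $0$ otherwise. Condition on the labels and on $\sigma$. Let $nh_b$ be the sum of the densities of the points with mark $b$. Let $\Pi$ be the marked Poisson process in which mark $b$ has intensity $nh_b$. The following lemma removes the dependence created by the permutation.

\begin{lemma}\label{depois}
Given the labels and $\sigma$, $|\E\FR_{AB}-\E\FR(\Pi)|\le C\sqrt n$.
\end{lemma}
\pf We use two properties of the points $Z_i$.

First, $Z_i$ is independent of the family $(Z_j:j\notin J_i\cup\{i\})$, where $J_i=\{\sigma(i),\sigma^{-1}(i)\}\setminus\{i\}$ for $i>n$ and $J_i=\emptyset$ otherwise. The points indexed by $J_i$ have the same mark as $Z_i$.

Second, any two of the points have conditional density at most $K^8$ given all the others. Indeed, their four coordinates enter at most four factors of the joint density $\prod_if_{Y_i}$, and each factor lies in $[1/K,K]$.

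For $0\le s\le1$, retain each $Z_i$ independently with probability $s$, and add an independent Poisson process $\Pi_s$ with $1-s$ times the intensity of $\Pi$. Call the union $\Xi_s$. Let $Z_i'$ be an independent copy of $Z_i$. The Bernoulli and Poisson forms of Russo's formula \cite[Ch.~19]{LP} give
\[
\frac{d}{ds}\E\FR(\Xi_s)=\sum_{i=1}^{2n}
\Big(\E\nabla_{Z_i}\FR(\Xi_s\setminus\{Z_i\})-\E\nabla_{Z_i'}\FR(\Xi_s)\Big).
\]
By the first property, the $i$th summand vanishes if the points indexed by $J_i\cup\{i\}$ are deleted from $\Xi_s$. Restore them one at a time. The summand becomes a sum of at most five terms
\[
\pm s\,\E\nabla_Z\nabla_{Z_j}\FR(\xi\cup\Pi_s),
\]
where $Z\in\{Z_i,Z_i'\}$, $j\in J_i\cup\{i\}$, $Z\ne Z_j$, and $\xi$ consists of retained points other than $Z$ and $Z_j$.

Let $b$ be the common mark of $Z$ and $Z_j$, and let $n_b$ be the number of sample points with this mark. Fix $\xi$, and put $g(x,x')=\E\nabla_x\nabla_{x'}\FR(\xi\cup\Pi_s)$ for $x,x'$ of mark $b$. The intensity of that mark in $\Pi_s$ is at least $(1-s)n_b/K^2$. The variance of a Poisson functional is at least the second term of its Fock space expansion, and at most the integrated mean square of its add-one cost \cite[Ch.~18]{LP}. With \eqref{addone} this reads
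\[
\frac12\Big(\frac{(1-s)n_b}{K^2}\Big)^2\iint_{S\times S}g^2
\le\operatorname{Var}\FR(\xi\cup\Pi_s)\le72(1-s)n .
\]
By the second property and Cauchy--Schwarz, each of the five terms is at most $Cn_b^{-1}\sqrt{n/(1-s)}$ in absolute value. Since there are three marks, the sum over $i$ is at most $C\sqrt{n/(1-s)}$. Integrating over $s$ proves the lemma. \done

We return to the theorem. Each $h_b$ is $\eta$-H\"older with constant $4K^2$, and $h_0+h_1+h_2\in[2/K^2,2K^2]$. Apply Lemma~\ref{depois}, and then Theorem~\ref{bias} below with exponent $\min(\eta,1/2)$. This gives
\begin{equation}\label{condmean}
\big|\E[\widehat\Delta_{AB}\mid Y_1,\dots,Y_{2n},\sigma]-\Phi(\mathbf h)\big|\le C\rho_n .
\end{equation}
Changing one $X_i$ moves at most two points, so it changes $\FR_{AB}$ by at most $24$. By McDiarmid's inequality \cite{McD}, $\widehat\Delta_{AB}$ is within $C\sqrt{u/n}$ of its conditional mean with probability at least $1-2e^{-u}$.

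For $i>n$, the density of $Z_i$ is $\tilde f_{Y_i}$ unless $\sigma(i)=i$, in which case it is $f_{Y_i}$. Define $\mathbf h^\circ$ like $\mathbf h$, but using $\tilde f_{Y_i}$ for all $i>n$. By \eqref{lip}, $|\Phi(\mathbf h)-\Phi(\mathbf h^\circ)|\le2F/n$. Each $nh_b^\circ(x)$ is a sum of $2n$ independent bounded functions of the labels and has mean $nh_b^*(x)$. Thus $\E|\Phi(\mathbf h^\circ)-\Delta_{AB}|\le Cn^{-1/2}$. One label changes $\Phi(\mathbf h^\circ)$ by at most $2/n$, so a second use of McDiarmid's inequality proves (a).

Integrating (a) bounds the RMSE by $C(\rho_n+(\E F^2)^{1/2}/n)$. Under the uniform rule and given the labels, the nonempty classes contribute independent numbers of fixed points, each with mean $1$ and variance at most $1$. So $\E F^2\le m^2+m$, which proves the upper bound in (b). Under the cyclic rule, $F$ counts the classes with exactly one member in the second half. The hypothesis of (c) then gives $\E F^2\le n\,\E F\le n^2(1-\min_yp_y)^{n-1}\le Cn$. \done

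With $d$ features, a union bound in (a) controls all pairwise scores at once, with $u$ of order $\log d$. Part (a) also yields Theorem 2 of \cite{YH} without any regularity assumption.

\begin{corollary}
Fix $m$, the priors and arbitrary densities $f_y$ on $\mathbb R^2$. Under either rule, $\widehat\delta_{yz}\to\delta_{yz}$ almost surely.
\end{corollary}
\pf Approximate every $f_y$ within $\epsilon$ in $L^1$ by a positive Lipschitz density on one large square. By \eqref{lip}, $\Delta_{AB}$ changes by $O(\epsilon)$. Couple the two samples with the same labels and permutation, so that each observation differs with probability at most $\epsilon$. By \eqref{addone} and the strong law, the two estimates eventually differ by $O(\epsilon)$. Both implied constants are absolute. Since $\E F^2$ is bounded, $F/n\to0$ almost surely. After rescaling the square, (a) with $u=2\log n$ and Borel--Cantelli give convergence for the approximating law. Let $\epsilon\to0$ and divide by the class frequencies. \done

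\section{Bias of the Global FR Statistic}\label{BIAS}

\begin{theorem}\label{bias}
Let $0<\eta\le1/2$. Let $h_0,h_1,h_2\ge0$ be $\eta$-H\"older on $S$ with constant $K$, and suppose that $h=h_0+h_1+h_2$ takes values in $[1/K,K]$. If $\Pi$ is Poisson and mark $b$ has intensity $nh_b$, then
\[
\Big|\frac{\E\FR(\Pi)}{2n}-\Phi(\mathbf h)\Big|\le Cn^{-\eta}.
\]
\end{theorem}
The proof occupies this section. Dilate $S$ by $L=\sqrt n$ to $Q=[0,L]^2$. The unmarked points form a Poisson process $V$ of intensity $\lambda(x)=h(x/L)$. Given $V$, the marks are independent, with probabilities $q_b(x)=h_b(x/L)/h(x/L)$. Put
\[
\varphi=2q_1q_2,\qquad \omega_r=(r/L)^\eta .
\]
The functions $\lambda,q_b,\varphi$ vary by at most $C\omega_r$ over distance $r$. We may assume that $L$ is large. We write $\B(z,r)$ for the closed disc and $|\B_r|$ for its area.

\subsection{A telescoping identity}

Kruskal's algorithm inserts the MST edges in order of length. A \emph{cluster} is the vertex set of a component at any stage of the algorithm. Each edge $e=\{u,v\}$ merges two clusters $\Gamma_e,\Gamma_e'$, named so that $\diam\Gamma_e\le\diam\Gamma_e'$. Equality occurs only for two singletons.

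Attach a probability measure $\nu_\Gamma$ to each cluster recursively. A singleton $\{x\}$ gets the unit mass $[x]$. If $e$ merges two singletons, both their union and $e$ get the measure $\kappa_e=([u]+[v])/2$. Otherwise the union inherits $\nu_{\Gamma_e'}$, and $e$ gets $\kappa_e=\nu_{\Gamma_e}$. In both cases $\nu_{\Gamma_e}+\nu_{\Gamma_e'}=\nu_{\Gamma_e\cup\Gamma_e'}+\kappa_e$. Hence, for nonempty $V$,
\begin{equation}\label{tele}
\sum_{x\in V}[x]=\nu_V+\sum_e\kappa_e .
\end{equation}
Define the signed measure $\mu_e=([u]+[v])/2-\kappa_e$, which has total mass zero.

Given $V$, the edge $e$ joins marks $1$ and $2$ with probability
\[
\tfrac12\big(\varphi(u)+\varphi(v)\big)-\big(q_1(u)-q_1(v)\big)\big(q_2(u)-q_2(v)\big).
\]
The last product is at most $CL^{-2\eta}(1+|e|^2)$ in absolute value.

Gilbert and Pollak \cite{GP} showed that the open rhombi with angles $60^\circ$ and $120^\circ$ whose long diagonals are the MST edges are pairwise disjoint. Comparing areas gives two facts.
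\begin{itemize}
\item[(G1)] The edges contained in a disc of radius $r$ satisfy $\sum|e|^2\le Cr^2$.
\item[(G2)] At most $C$ edges of length at least $r/4$ meet a disc of radius $3r$.
\end{itemize}
For (G2), first shrink each rhombus to diagonal $r/4$ about a point of the edge in the disc.

Since $\E\sum_{x\in V}\varphi(x)=2n\Phi(\mathbf h)$, (G1) and \eqref{tele} give
\[
\E\FR(\Pi)=2n\Phi(\mathbf h)+\E\sum_e\mu_e(\varphi)+O(L^{2-2\eta}).
\]
It remains to prove
\begin{equation}\label{goal}
\Big|\E\sum_e\mu_e(\varphi)\Big|\le CL^{2-2\eta}.
\end{equation}

Let $x_e$ be the midpoint of $e$, and call $s(e)=|e|+\diam\Gamma_e$ its \emph{scale}. The measure $\mu_e$ is supported in $\B(x_e,s(e))$, so
\begin{equation}\label{small}
|\mu_e(\varphi)|\le C\omega_{s(e)} .
\end{equation}
Fix a large power of two $r_*$, depending only on $K$. Let $\mathcal E_{r_*}=\{e:s(e)\le r_*\}$, and let $\mathcal E_r=\{e:r/2<s(e)\le r\}$ for powers of two $r>r_*$.

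These sets are locally determined. A pair $u,v$ is an MST edge exactly when $u$ and $v$ lie in different components of the graph of distances less than $|u-v|$, and these components are the two merged clusters. If $|u-v|\le r$, the points in $\B(u,2r)$ determine whether the component of $u$ has diameter at most $r$, and if so they determine that component. Also, $\nu_\Gamma$ depends only on $\Gamma$. It follows that the edges $e\in\mathcal E_r$ with $x_e\in\B(z,r)$, and their measures $\mu_e$, depend only on the points in the window
\[
W=W(z,r)=z+[-5r,5r]^2 .
\]
In particular they are defined for a homogeneous Poisson process on the whole plane. The construction commutes with isometries.

\subsection{Counting large clusters}

Let $N=N(z,r)$ be the number of $e\in\mathcal E_r$ with $x_e\in\B(z,r)$. Let $M=M(z,r)$ be the largest number of pairwise disjoint clusters of diameter greater than $r/4$ whose trees meet $\B(z,2r)$. These clusters may come from different stages.

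We use the following observation twice. Suppose a property of clusters passes from a cluster to every cluster containing it. Then the number of edges merging two clusters with the property is at most the number of minimal clusters with the property, and the minimal clusters are disjoint. Indeed, these are respectively the branching nodes and the leaves of a rooted subtree of the merge tree.

\begin{lemma}\label{crude}
We have $M\le C(1+|V\cap W|)^{1/2}$. Also $N\le C+M$ for $r>r_*$, and $N\le|V\cap W|$ for $r=r_*$.
\end{lemma}
\pf Each cluster counted by $M$ has tree length at least $r/8$ in $\B(z,3r)$. By (G2), edges of length at least $r/4$ contribute at most $Cr$ to the length in that disc. By (G1) and Cauchy--Schwarz, the others contribute at most $Cr|V\cap W|^{1/2}$. This bounds $M$.

For $r>r_*$, all but $C$ of the edges counted by $N$ are shorter than $r/4$. Each of these merges two clusters of diameter greater than $r/4$ that meet $\B(z,2r)$, so the observation applies. For $r=r_*$, the counted edges form a forest on $V\cap W$. \done

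This gives $\E N\le Cr$ and $\E M\le Cr$ for every $z$, which suffices near $\partial Q$. In the interior we need bounds independent of $r$, and these come from percolation.

The \emph{occupied set} $O_\tau(V)$ at level $\tau$ is the union of the closed discs of radius $\tau/2$ about the points of $V$. Its complement is \emph{vacant}. A \emph{crossing} of an $\ell\times3\ell$ rectangle is a path in it joining the two long sides. Write $\P_\lambda$ for the Poisson law with intensity $\lambda$. For constant intensity $t$, let $\tau_t=\tau_1/\sqrt t$ be the critical level.

We use two results from \cite[Theorems 1.1--1.3]{ATT}, which build on work of Roy and of Alexander. They hold under $\P_t$ at level $\tau_t$ for all large $\ell$. By scaling they are uniform for $t$ in a compact subset of $(0,\infty)$.
\begin{itemize}
\item[(P1)] An $\ell\times3\ell$ rectangle has an occupied crossing with probability at most $1-c$. The same holds for a vacant crossing.
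\item[(P2)] A given disc of bounded radius is joined to distance $\ell$ by an occupied path with probability at most $C\ell^{-c}$. The same holds for a vacant path.
\end{itemize}
In \cite{ATT} the paths in (P2) start at a point. The version for a disc follows from the FKG inequality, by requiring the disc to be wholly occupied or wholly vacant.

\begin{lemma}\label{window}
There is $\gamma\in(0,1)$ such that, for $t\in[1/(2K),K]$, $0<\zeta\le1$ and large $\ell$, an $\ell\times3\ell$ rectangle has a vacant crossing at level $\tau_t$ with $\P_{(1+\zeta)t}$-probability at most $C\exp(-c\zeta\ell^\gamma)$.
\end{lemma}
\pf Let $g(s)$ be the probability of this crossing at intensity $s\in[t,2t]$. Choose a uniformly random line through the rectangle, parallel to its long sides. Reveal unit cells so as to explore the vacant components of the rectangle that meet the line. This decides whether there is a crossing.

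A given cell is within $2\sqrt\ell$ of the line with probability $O(\ell^{-1/2})$. Otherwise it is revealed only if a vacant path runs from a bounded neighborhood of it to distance $\sqrt\ell$. By (P2) and monotonicity in $s$, each cell is revealed with probability at most $C\ell^{-\gamma}$.

The OSSS inequality \cite{OSSS,LPY} bounds $g(1-g)$ by the sum, over cells, of the probability of being revealed times the probability that resampling the cell changes the outcome. The latter is at most twice the probability that emptying the cell changes it. Raise the intensity in that cell from $0$ to $s$. Each intermediate law has density at most $e^s$ with respect to $\P_s$. By Russo's formula, emptying therefore changes the outcome with probability at most
\[
se^s\int_{\rm cell}\P_s(\text{adding $x$ changes the outcome})\,dx .
\]
These integrals sum to $-g'(s)$. Hence $g(1-g)\le-C\ell^{-\gamma}g'$. Integrate the derivative of $\log(g/(1-g))$ from $t$ to $(1+\zeta)t$, and use (P1) at $t$. \done

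\subsection{Changing the intensity}

\begin{lemma}\label{local}
There is $\alpha\in(0,1)$ with the following property. Let $r\ge r_*$ be a power of two. Let $t$ and the values of $\lambda$ on $W$ lie in $[1/K,K]$, with $|\lambda-t|\le\epsilon\le8K/r$ on $W$. Let
\[
G=\sum_{e\in\mathcal E_r,\ x_e\in\B(z,r)}g(x_e,\mu_e)
\]
for a measurable $g$ with $|g|\le1$. Then
\[
\E_tN\le C,\qquad \E_\lambda M\le C,\qquad |\E_\lambda G-\E_tG|\le C\epsilon r^{1-\alpha}.
\]
The bound on $M$ holds whatever finite configuration lies outside $W$.
\end{lemma}
\pf The likelihood ratio $\Lambda=d\P_\lambda/d\P_t$ on $W$ satisfies
\begin{equation}\label{lr}
\E_t(\Lambda-1)^2=\exp\Big(\int_W\frac{(\lambda-t)^2}{t}\Big)-1\le C\epsilon^2r^2\le C .
\end{equation}
Put $\ell=r/32$. There is a family $\mathcal D$ of at most $C$ rectangles of size $\ell\times3\ell$ in $\B(z,3r)$ such that every path starting in $\B(z,2r)$ and reaching distance $r/8$ from its start crosses one of them. To construct it, cover $\B(z,2r)$ by squares of side $\ell$ and take the four rectangles surrounding each square.

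\medskip\noindent\emph{Step 1: moments of $M$ and $N$.}
Put $\tau=\tau_t$. For $D\in\mathcal D$, let $H_D$ be the largest number of disjoint subsets of $V\cap W$ each of which produces an occupied crossing of $D$ at some level below $\tau$. Let $H_D'$ be the largest number of vacant crossings of $D$ at level $\tau$ with mutual distances greater than $2\tau$. Both depend only on $V\cap W$. We claim that almost surely
\begin{equation}\label{MH}
M\le H:=\sum_{D\in\mathcal D}(H_D+16H_D'+1).
\end{equation}

For a cluster $\Gamma$ with at least two points, let $\tau(\Gamma)$ be the length of its longest tree edge, and let $U(\Gamma)=O_{\tau(\Gamma)}(\Gamma)$. This set contains the tree of $\Gamma$. Every point of $V\setminus\Gamma$ is farther than $\tau(\Gamma)$ from $\Gamma$. Consequently, disjoint clusters have disjoint sets $U(\Gamma)$, and $\partial U(\Gamma)$ is vacant at all levels below $\tau(\Gamma)$.

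For each cluster in a family counted by $M$, the set $U(\Gamma)$ crosses some $D\in\mathcal D$. Fix $D$. Almost surely no $\tau(\Gamma)$ equals $\tau$, and at most $H_D$ of the clusters crossing $D$ have $\tau(\Gamma)<\tau$.

Suppose that $k\ge2$ of them have $\tau(\Gamma)>\tau$. A path in $D$ between the short sides meets all $k$ sets $U(\Gamma)$, so it meets the boundary of each. By planar duality each boundary contains an arc crossing $D$. These arcs are disjoint and vacant at level $\tau$. Number them in their order along $D$.

If arcs $i<j$ are within distance $2\tau$, a segment of length at most $2\tau$ meets all the arcs $i,\dots,j$. Each corresponding set $U(\Gamma)$ contains a disc of radius $\tau/2$ that meets the segment. These discs are disjoint and lie within $2\tau$ of the midpoint of the segment. Comparing areas gives $j-i+1\le16$. Taking every sixteenth arc shows that $k\le16H_D'$, which proves \eqref{MH}.

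Next,
\begin{equation}\label{bk}
\P_t(H_D\ge k)\le(1-c)^k,\qquad \P_t(H_D'\ge k)\le(1-c)^k .
\end{equation}
To see this, partition $W$ into small squares and record which are empty. If $H_D\ge k$, then for every fine enough mesh there are $k$ disjoint sets of nonempty squares, each of which forces an occupied crossing at level $\tau$. If $H_D'\ge k$, there are likewise $k$ disjoint sets of empty squares, each of which forces a vacant crossing. The BK inequality \cite{BK}, (P1) and Fatou's lemma give \eqref{bk}.

Thus $H$ has bounded moments of every fixed order under $\P_t$. By \eqref{lr} and Cauchy--Schwarz, the same holds under $\P_\lambda$. By \eqref{MH} and Lemma~\ref{crude}, it also holds for $M$ and $N$.

This proves the first two assertions. Since $|G|\le N$, the third follows from \eqref{lr} when $r=r_*$. Assume now that $r>r_*$. By locality we may delete all points outside $W$. Put
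\[
\zeta=r^{-\gamma/2},\qquad t'=t/(1+\zeta),\qquad \tau^+=\tau_{t'} .
\]
Write $G=G'+G''$, where $G'$ collects the edges with $|e|\le\tau^+$.

\medskip\noindent\emph{Step 2: edges longer than $\tau^+$.}
Suppose that $e$ contributes to $G''$. At a level slightly below $|e|$ and above $\tau^+$, the clusters $\Gamma_e$ and $\Gamma_e'$ generate different occupied components. Both have diameter greater than $r/2$, and both meet $\B(x_e,r/32)$. So both cross the annulus about $x_e$ with radii $r/16$ and $r/4$.

An occupied circuit around this annulus at level $\tau^+$ would join the two components. Hence there is none, and a vacant path crosses the annulus at level $\tau^+$. That path crosses some $D\in\mathcal D$. By Lemma~\ref{window} applied to $t'$, this has $\P_t$-probability at most $C\exp(-cr^{\gamma/2})$. Step 1 now gives $\E_t(G'')^2\le Cr^{-2}$, and \eqref{lr} gives $|\E_\lambda G''-\E_tG''|\le C\epsilon$.

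\medskip\noindent\emph{Step 3: the remaining edges.}
Draw a square grid of spacing $r/4$. An edge contributing to $G'$ lies, with both its clusters, in one occupied component at level $\tau^+$. That component has diameter greater than $r/2$, so it meets the grid. Running Kruskal's algorithm on its points recovers $e$, $s(e)$ and $\mu_e$.

Hence $G'$ is determined by the following exploration of the unit cells of $W$. Reveal the cells within $\tau^+$ of the grid. Then repeatedly reveal the cells within $\tau^+$ of any point found to be connected to the grid at level $\tau^+$.

A cell farther than $2/\zeta$ from the grid is revealed only if an occupied path runs from a bounded neighborhood of it to distance $1/\zeta$. Under $\P_{t'}$ this has probability at most $C\zeta^c$, by (P2). On a disc of radius $O(1/\zeta)$, the likelihood ratio of $\P_t$ to $\P_{t'}$ has bounded second moment, as in \eqref{lr}. So the $\P_t$-probability is at most $C\zeta^{c/2}$. The expected number of revealed cells under $\P_t$ is therefore at most
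\[
Cr/\zeta+Cr^2\zeta^{c/2}\le Cr^{2-2\alpha}
\]
for some $\alpha\in(0,1)$.

The relative entropy of $\P_t$ with respect to $\P_\lambda$ on one cell is $\int(t\log(t/\lambda)-t+\lambda)\le C\epsilon^2$. By the chain rule, the relative entropy for the record of the exploration is at most $C\epsilon^2r^{2-2\alpha}$. This also bounds the squared Hellinger distance between the two laws of the record. Cauchy--Schwarz and Step 1 give
\[
|\E_\lambda G'-\E_tG'|\le C\epsilon r^{1-\alpha}\big(\E_\lambda N^2+\E_tN^2\big)^{1/2}\le C\epsilon r^{1-\alpha}.
\]
Together with Step 2, this proves the lemma. \done

\subsection{Summation over scales}

We now prove \eqref{goal}. Let $\bar r$ be the power of two with $\bar r\le L^{\eta/(1+\eta)}<2\bar r$. Then $\omega_r\le1/r$ for $r\le\bar r$, and $\bar r^2\le L$. Since $L$ is large, $\bar r>r_*$.

\medskip\noindent\emph{Scales above $\bar r$.}
Let $r\ge\bar r$. By (G1), at most $CL^2/r^2$ edges are longer than $r/2$. Every other edge with $s(e)>r$ merges two clusters of diameter greater than $r/2$. The number of such edges is at most the number of minimal clusters of diameter greater than $r/2$, and these clusters are disjoint.

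Cover $Q$ by a grid of squares of side $\bar r$. The tree of each minimal cluster meets at least $cr/\bar r$ squares. The square with center $z$ meets at most $M(z,\bar r)$ of these trees. If $W(z,\bar r)\subset Q$, then $\E M\le C$ by Lemma~\ref{local} with $t=\lambda(z)$. For the other $O(L/\bar r)$ squares, $\E M\le C\bar r$. Hence
\[
\E\#\{e:s(e)>r\}\le C\frac{L^2}{r^2}+C\frac{\bar r}{r}\Big(\frac{L^2}{\bar r^2}+L\Big)\le\frac{CL^2}{r\bar r}.
\]
Using \eqref{small} and summing over powers of two, we get
\begin{equation}\label{large}
\E\sum_{s(e)>\bar r}|\mu_e(\varphi)|\le\frac{CL^2\omega_{\bar r}}{\bar r^2}
\le CL^{2-3\eta/(1+\eta)}\le CL^{2-2\eta}.
\end{equation}
The last step uses $\eta\le1/2$.

\medskip\noindent\emph{Scales $r_*\le r\le\bar r$.}
Write
\[
\sum_{e\in\mathcal E_r}\mu_e(\varphi)=\int T_z\,dz,\qquad
T_z=\frac1{|\B_r|}\sum_{e\in\mathcal E_r,\ x_e\in\B(z,r)}\mu_e(\varphi).
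\]
Let $Q_r=[5r,L-5r]^2$. Outside $Q_r$, $T_z$ vanishes off a set of area $CLr$, and on that set $\E|T_z|\le C\omega_r/r$ by Lemma~\ref{crude}. For $z\in Q_r$, Lemma~\ref{local} with $\epsilon=8K\omega_r$ lets us replace $\lambda$ by the constant $\lambda(z)$. By \eqref{small}, this changes $\E T_z$ by at most $C\omega_r^2r^{-1-\alpha}$. Thus
\begin{equation}\label{freeze}
\E\sum_{e\in\mathcal E_r}\mu_e(\varphi)=\int_{Q_r}\E_{\lambda(z)}T_z\,dz
+O\big(L\omega_r+L^2\omega_r^2r^{-1-\alpha}\big).
\end{equation}

For constant intensity $t$, define a signed measure and a function by
\[
k_t(\cdot)=\frac1{|\B_r|}\E_t\sum_{e\in\mathcal E_r,\ x_e\in\B(0,r)}\mu_e(x_e+\cdot),
\qquad J_t(x)=\frac{k_t(\B(x,r))}{|\B_r|}.
\]
The function $J_t$ is supported in $\B(0,2r)$ and has integral zero. It is even, because $\P_t$ is invariant under $x\mapsto-x$. Lemma~\ref{local} with $g=\mu_e(x_e+\B(x,r))$ gives
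\begin{equation}\label{kernel}
\|J_t\|_\infty\le Cr^{-4},\qquad
\|J_t-J_{t'}\|_\infty\le Cr^{-3-\alpha}|t-t'|\quad\text{if }|t-t'|\le8K/r .
\end{equation}
By stationarity and Campbell's formula,
\[
\E_tT_z=\frac1{|\B_r|}\int_{\B(z,r)}\!\int\varphi(x+w)\,k_t(dw)\,dx
=\int J_t(x-z)\big(\varphi(x)-\varphi(z)\big)\,dx .
\]

Insert this in \eqref{freeze}. A contribution from $x\notin Q_r$ requires $z$ to be within $2r$ of $\partial Q_r$, so these contributions total at most $CL\omega_r/r$. In the rest of the double integral, exchange $x$ and $z$ and average the two expressions. Since $J_t$ is even, the result is
\[
\frac12\iint_{Q_r\times Q_r}\big(J_{\lambda(z)}-J_{\lambda(x)}\big)(x-z)\,\big(\varphi(x)-\varphi(z)\big)\,dx\,dz .
\]
The integrand is now a product of two increments, which is the cancellation we need. By \eqref{kernel}, the integral is at most $CL^2\omega_r^2r^{-1-\alpha}$ in absolute value. Therefore
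\[
\Big|\E\sum_{e\in\mathcal E_r}\mu_e(\varphi)\Big|\le CL\omega_r+CL^{2-2\eta}r^{2\eta-1-\alpha}.
\]
Since $2\eta\le1$ and $\alpha>0$, the sum over powers of two $r\le\bar r$ is at most $CL^{2-2\eta}$. With \eqref{large} this proves \eqref{goal}, and hence Theorem~\ref{bias}. \done

\section{Sharpness of the Rate}\label{SHARP}

We prove the lower bound in Theorem~\ref{main}(b). Let $\mathcal R$ be the worst-case RMSE under the uniform rule. Theorem~\ref{any} gives $\mathcal R\ge cn^{-1/2}$. It therefore suffices to prove
\begin{equation}\label{two}
\mathcal R\ge c\,\frac mn-Cn^{-1/2}
\qquad\text{and}\qquad
\mathcal R\ge cn^{-\eta}-C\Big(n^{-1/2}+\frac mn\Big),
\end{equation}
since these successively bound $m/n$ and $n^{-\eta}$ by $C\mathcal R$.

\medskip\noindent\emph{Number of classes.}
Use \eqref{family} with $k=1$ and $a=a_0$, so that the common density $f$ is smooth. Given the labels and $\sigma$, put $w=F/n$. Then $\mathbf h=(0,f,1-w+wf)$. The value $\Phi(\mathbf h)$ is concave in $w$. It equals $\Delta$ at $w=0$ and $1/2$ at $w=1$. By \eqref{gap}, it is at least $\Delta+wa_0^2/48$.

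The mean of $F$ is the expected number of classes present in the second half, which is $m(1-(1-1/m)^n)\ge m/2$. Because $f$ is smooth, \eqref{condmean} holds with error $Cn^{-1/2}$. This gives the first inequality in \eqref{two}.

\medskip\noindent\emph{Smoothness.}
Use \eqref{family} with $k=\lceil10\sqrt n\rceil$, $a=a_0k^{-\eta}$ and independent fair signs. Expectations now include the signs. Given $\theta$, let $\Pi^\theta$ be Poisson with intensities $nf^\theta$ and $n$ for marks $1$ and $2$. It can be coupled with the process of Lemma~\ref{depois} so that on average at most $2F$ points differ. By that lemma and \eqref{addone},
\[
\Big|\E\widehat\Delta-\frac{\E\FR(\Pi^\theta)}{2n}\Big|\le C\Big(n^{-1/2}+\frac mn\Big).
\]

A point $x$ of $\Pi^\theta$ in cell $j$ has mark $1$ with probability $1/2+\beta(x)$, where
\[
\beta(x)=\frac{a\theta_j\psi(x)}{2(2+a\theta_j\psi(x))},\qquad|\beta|\le a/2 .
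\]
So an edge $\{u,v\}$ joins different marks with probability $1/2-2\beta(u)\beta(v)$.

Condition on the unmarked points only. This fixes the tree. The likelihood factors over cells, so the signs remain independent. Each cell has mean count $2n/k^2$ whatever its sign. Hence, if $u$ is alone in cell $j$, the conditional probabilities of $\theta_j=\pm1$ are $(2\pm a\psi(u))/4$, and $\beta(u)$ has conditional mean exactly zero. In that case $\beta(u)\beta(v)$ has conditional mean zero for every edge at $u$.

The remaining edges form a forest on the points that share a cell. The expected number of such points is at most $4n^2/k^2$. It follows that
\[
\frac{\E\FR(\Pi^\theta)}{2n}\ge\frac12-\frac1{4n}-\frac{a^2n}{k^2}
\ge\frac12-\frac1{4n}-\frac{a^2}{100}.
\]
By \eqref{gap}, $\Delta\le1/2-a^2/48$ for every $\theta$. Thus for some $\theta$ the bias is at least $a^2/100-C(n^{-1/2}+m/n)$. Since $a^2\ge cn^{-\eta}$, the second inequality in \eqref{two} follows. This completes the proof of Theorem~\ref{main}. \done

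\section{Conclusion}\label{CON}

For a pair of scalar features, the global FR estimator has the exact worst-case rate \eqref{rate}. With $O(\sqrt n)$ classes it is root-$n$ consistent, without tuning or bias correction, down to and including the threshold $\eta=1/2$. Cyclic permutations extend this to $n/\log n$ equally likely classes at no extra cost. The rate relies on a regular support and on densities bounded away from zero, which make the sample locally close to a homogeneous Poisson process. It also relies on planar percolation. We do not determine the corresponding rate for vector-valued features.

\end{document}
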